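\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{tcolorbox}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\widehat{\mathcal{E}}}
\newcommand{\cov}{\widehat{\mathcal{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\renewcommand{\themodel}{\Alph{model}}

\title{\textbf{Error and Coverage of Threshold-based Auto-labeling:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold-based auto-labeling (TBAL) lets a model label the points on which its confidence exceeds a threshold fitted to validation data. Vishwakarma, Lin, Sala and Korlakai Vinayak bounded the error and coverage of this procedure through uniform convergence over all classifiers and thresholds. Their analysis treats the data of each round as i.i.d.\ from the region that is still unlabeled. In that sampling model we give a one-page proof from Hoeffding's and Doob's inequalities. It yields a stronger theorem, with every Rademacher term removed. The main step writes the centered loss as a mixture of two half-line indicators. A second short argument lets the classifiers depend arbitrarily on the data, and also gives a guarantee when the data are reused across rounds. Two examples show that the original bounds require a sampling model, and that the coverage bound must account for the points sent to human annotators.
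\end{abstract}

\section{Introduction}

Human labels are costly, so many datasets are now labeled in part by machines. A threshold-based auto-labeling (TBAL) system trains a classifier on a few human labels, uses validation data to choose a confidence threshold, and accepts the predictions above it. It then repeats on the points that are left. Nobody checks the accepted labels, so their quality has to be certified from the validation data.

The main theorem of \citet[Theorem 3.2]{tbal} gives such a certificate, together with a lower bound on coverage. Its proof, the only one we know of, has five supporting lemmas. They supply a bounded-differences estimate, a ghost-sample symmetrization, a bound for product classes that rests on Talagrand's contraction lemma, uniform bounds on a numerator and a denominator, and a bound on their ratio.

\begin{tcolorbox}[colback=gray!8]
\textbf{Goal.} Prove the error and coverage guarantees of TBAL by an elementary argument, with no loss in the constants and no restriction on the classifiers, the confidence function or the distribution.
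\end{tcolorbox}

\textbf{Our Contributions.}
\begin{itemize}
\item A \textbf{short proof of the guarantees, without their Rademacher terms} (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}. It needs none of the five lemmas.
\item Two extensions, which the main proof does not use. Theorem~\ref{thm:dep} obtains the original bounds under a weaker reading of their sampling model. Theorem~\ref{thm:reuse} assumes only that the initial data are i.i.d.
\end{itemize}

The proof rests on \textbf{two observations}. First, the classifier is already trained when a round consults its validation data. Only the threshold is being fitted, and signing the confidence by correctness reduces this to one distribution function on the line. Second, the number of unlabeled points follows nearly the same recursion as the mass of the unlabeled region, which gives coverage by induction.

The original theorem relies on two conventions that appear only in its proof: each round has i.i.d.\ data, and queried points are not deducted from the pool. With neither convention, both of its inequalities are false (Section~\ref{sec:examples}). We state the first as a hypothesis and replace the second by an explicit term.

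\section{Threshold-Based Auto-Labeling Algorithm}

\subsection{Problem Setup}

\textbf{Notation.} Let $\PP$ be a distribution on $\cX$, and let $f^*$ give the true labels. The inputs are an unlabeled pool of $N$ points and a labeled validation set of $N_v$ points, both drawn i.i.d.\ from $\PP$. For a distribution $Q$ we write $Q[f]$ for the mean of $f$.

\textbf{Hypothesis Class and Confidence Function.} Fix a class $\cH$ of classifiers and a confidence function $g:\cH\times\cX\to T\subseteq[0,\infty)$. A pair $(h,t)$ assigns two bits to a point $x$, recording whether $x$ is accepted and whether it is misclassified:
\[
s_{h,t}(x)=\ind\{g(h,x)\ge t\},\qquad \ell_h(x)=\ind\{h(x)\ne f^*(x)\}.
\]

\subsection{Description of the algorithm}

Start with the region $\cX^{(1)}=\cX$. Round $i$ has four steps.
\begin{enumerate}
\item Query human labels for a batch of pool points and move them to the training set. The first batch is random. Stop if the pool is empty. Otherwise let $X^{(i)}$ and $X_v^{(i)}$ be the remaining pool and validation points, and let $n^{(i)}$ and $n_v^{(i)}$ be their numbers.
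\item Fit $\hat h_i\in\cH$ to the training set by empirical risk minimization.
\item Compute $\hat t_i\in T\cup\{\infty\}$ from $\hat h_i$ and $X_v^{(i)}$.
\item Let $S_i=\{x\in\cX^{(i)}:g(\hat h_i,x)\ge\hat t_i\}$. Label the $n_a^{(i)}$ points of $X^{(i)}$ that lie in $S_i$ with $\hat h_i$. Remove the pool and validation points in $S_i$, and set $\cX^{(i+1)}=\cX^{(i)}\setminus S_i$.
\end{enumerate}
In \citet{tbal}, $\hat t_i$ is the smallest validation score that accepts at least $n_0$ validation points and keeps their error rate, plus a safety margin, within a tolerance $\epsilon_a$. It is $\infty$ if no score qualifies. Our proofs use only that a finite threshold accepts some validation point.

\subsection{The Sampling Model}

Let $Q_i=\PP(\,\cdot\mid\cX^{(i)})$. The \emph{history} of round $i$ consists of the training set, the classifiers $\hat h_1,\dots,\hat h_i$, the thresholds $\hat t_1,\dots,\hat t_{i-1}$, and the sizes $n^{(i)}$ and $n_v^{(i)}$.

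\begin{model}\label{mod:A}
Given the history of round $i$, the points of $X^{(i)}$ and $X_v^{(i)}$ are all independent with law $Q_i$.
\end{model}

This is how the original proof treats the data. Its concentration lemma requires an i.i.d.\ sample from a fixed region, and is applied in every round with the region $\cX^{(i)}$. That proof also treats the pool as independent of the learned pairs: it applies the lemma with sample size $n_a^{(i)}$ to the points selected by $(\hat h_i,\hat t_i)$, and it estimates $n^{(i)}/N$ as if $\cX^{(i)}$ were a fixed set.

The model is exact, for example, when queries are uniformly random and each round draws its own validation sample. With active queries or a reused validation set it is an idealization, both there and here. Section~\ref{sec:ext} first weakens it and then drops it.

\section{Theoretical Analysis}

\textbf{Error Definitions.} Let $m_i$ count the wrong labels assigned in round $i$. After $k$ rounds, put $N_a=\sum_{i\le k}n_a^{(i)}$. The auto-labeling error and the coverage are
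\[
\err_k=\frac1{N_a}\sum_{i=1}^k m_i,\qquad \cov_k=\frac{N_a}{N}.
\]
Let $N_q$ be the number of points removed from the pool by queries in these rounds. Let $a_i$ be the error rate of $\hat h_i$ on the validation points in $S_i$, or $0$ if there are none. Write
\[
w_i=n_a^{(i)}/N_a,\qquad p_i=Q_i(S_i),\qquad L_k=\log(8k/\delta).
\]
As in the original theorem, $p_0>0$ is a lower bound on the $p_i$. Error bounds refer to the case $N_a\ge1$, and terms with $w_i=0$ are omitted.

\textbf{Rademacher Complexity.} For a class $\mathcal F$, let $\Rad_n(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1n\sum_{j\le n}\sigma_jf(x_j)$, with i.i.d.\ points $x_j$ and independent uniform signs $\sigma_j$. This is nonnegative. Put $\Rad_n=\Rad_n(\{\ell_h\})+\Rad_n(\{s_{h,t}\})$. In a term that belongs to round $i$, the $x_j$ have law $Q_i$.

\textbf{The Original Bounds.} In this notation, \citet[Theorem 3.2]{tbal} assert that with probability at least $1-\delta$,\footnote{Their error bound has an unmatched parenthesis. We take the stronger reading, which is the one derived in their appendix.}
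\begin{align}
\err_k&\le\sum_{i=1}^k w_i\Bigg(a_i+\frac4{p_0}\Rad_{n_v^{(i)}}+\frac2{p_0}\sqrt{\frac{L_k}{n_v^{(i)}}}\Bigg)+\frac4{p_0}\Bigg(\sum_{i=1}^k w_i\Rad_{n_a^{(i)}}+\sqrt{\frac{kL_k}{N_a}}\Bigg),\label{eq:olderr}\\
\cov_k&\ge\sum_{i=1}^k\big(\PP(S_i)-2\Rad_{n^{(i)}}\big)-k\sqrt{\frac{2L_k}{N}}.\label{eq:oldcov}
\end{align}
We prove the following.

\begin{theorem}[Error and Coverage]\label{thm:main}
Assume Model~\ref{mod:A} and let $\delta\in(0,1)$. With probability at least $1-\delta$, after every round $k$ of the run,
\begin{align}
\err_k&\le\sum_{i=1}^k w_i\Bigg(a_i+\frac2{p_0}\sqrt{\frac{L_k}{n_v^{(i)}}}\Bigg)+\sqrt{\frac{kL_k}{N_a}},\label{eq:err}\\
\cov_k&\ge\sum_{i=1}^k\PP(S_i)-k\sqrt{\frac{L_k}{N}}-\frac{N_q}{N}.\label{eq:cov}
\end{align}
\end{theorem}

\textbf{Discussion.} Inequality \eqref{eq:err} implies \eqref{eq:olderr} term by term. The original coverage computation takes $n^{(i)}$ to be the number of all pool points in $\cX^{(i)}$, which amounts to setting $N_q=0$. Inequality \eqref{eq:cov} implies \eqref{eq:oldcov} in that case, and more generally whenever $N_q\le(\sqrt2-1)k\sqrt{NL_k}$. For large batches the term $N_q/N$ cannot be dropped (Section~\ref{sec:ex1}). Since the bounds hold for all $k$ at once, they apply at the random round in which the algorithm stops.

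The class $\cH$ plays no role in the theorem. Within a round, place each point on the real line at $1+g$ if it is classified correctly and at $-(1+g)$ otherwise. For every threshold, the accepted mistakes lie on the left, the rejected points in the middle, and the accepted correct points on the right. The function $s(\ell-a_i)$ is therefore a decreasing step function with total drop $1$. Its validation mean is zero, and its population mean is $p_i$ times the excess error. So one empirical distribution function controls that error, and no ratio has to be estimated.

\subsection{Data-Dependent Settings}\label{sec:ext}

One could read the original analysis as assuming only that each sample is i.i.d.\ given its region, with uniform convergence covering any dependence of $\hat h_i$ on it. We cover that reading too.

\begin{model}\label{mod:B}
Given that round $i$ takes place, each of $X^{(i)}$ and $X_v^{(i)}$ is i.i.d.\ with law $Q_i$, conditionally on $\cX^{(i)}$ and on its own size. The pair $(\hat h_i,\hat t_i)$ may depend on both samples in any way.
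\end{model}

\begin{theorem}[Data-Dependent Classifiers]\label{thm:dep}
Assume Model~\ref{mod:B}. With probability at least $1-\delta$, after every round $k$,
\begin{align*}
\err_k&\le\sum_{i=1}^k w_i\Bigg(a_i+\frac2{p_0}\Rad_{n_v^{(i)}}+\frac1{p_0}\sqrt{\frac{L_k}{n_v^{(i)}}}\Bigg)+\frac1{p_0}\Bigg(2\sum_{i=1}^k w_i\Rad_{n_a^{(i)}}+\sqrt{\frac{kL_k}{N_a}}\Bigg),\\
\cov_k&\ge\sum_{i=1}^k\big(\PP(S_i)-2\Rad_{n^{(i)}}\big)-k\sqrt{\frac{L_k}{N}}-\frac{N_q}N.
\end{align*}
\end{theorem}

Each excess term in this error bound is at most half of its counterpart in \eqref{eq:olderr}. The lemma behind it also applies to the algorithm exactly as it is run.

\begin{theorem}[Reused Data]\label{thm:reuse}
Assume only that the initial pool and validation set are i.i.d.\ from $\PP$, and allow any query rule. Let $\eta_k(n)=2k\Rad_n+\sqrt{kL_k/n}$, with $\Rad_n$ computed under $\PP$. With probability at least $1-\delta$, after every round $k$,
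\[
\err_k\le\sum_{i=1}^k w_ia_i+\frac{2N\big(\eta_k(N)+\eta_k(N_v)\big)+N_q}{N_a},\qquad
\cov_k\ge\sum_{i=1}^k\PP(S_i)-\eta_k(N)-\frac{N_q}N.
\]
\end{theorem}

This error bound has a different form from \eqref{eq:olderr} and does not imply it.

\section{Examples}\label{sec:examples}

Both examples use the threshold rule of \citet{tbal} with $n_0=1$, no safety margin and $N_v=N$. The function classes are finite, so the Rademacher terms tend to zero as $N\to\infty$, whichever distribution defines them.

\subsection{Role of the Queried Points}\label{sec:ex1}

Let $\cH=\{f^*\}$ and $g\equiv1$, and let the first batch contain $N/2$ points. There is one round, Model~\ref{mod:A} holds, and $\PP(S_1)=1$. The coverage is $1/2=1-N_q/N$, while the right side of \eqref{eq:oldcov} tends to $1$.

\subsection{Role of the Sampling Model}\label{sec:ex2}

Split $\cX$ into cells $A,B,C$ of masses $\frac14,\frac12,\frac14$. Let $\cH=\{h_1,h_2\}$, where $h_1$ is correct exactly on $A$ and $h_2$ exactly on $B$. Let $g(h_1,\cdot)$ equal $3,1,2$ on $A,B,C$, and let $g(h_2,\cdot)\equiv1$. Take $\epsilon_a=\frac25$ and a first batch of one point. The second batch consists of $N/4$ random points among the $3N/8$ least confident ones, as in the margin-random rule of \citet{tbal}.

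With probability $\frac14$ the first query falls in $A$, and then $\hat h_1=h_1$. Given this, the following happens with probability tending to one. The thresholds $1,2,3$ have validation errors near $\frac34,\frac12,0$, so $S_1=A$. The second batch lies in $B$, so $\hat h_2=h_2$. Its validation error on $B\cup C$ is near $\frac13$, so $S_2=B\cup C$ and the run ends, with $p_0=\frac14$.

About $N/4$ points of each cell are auto-labeled, and those in $C$ are wrong. Thus $\err_2\to\frac13$ and $\cov_2\to\frac34$. The right sides of \eqref{eq:olderr} and \eqref{eq:oldcov} tend to $\frac23\cdot\frac13=\frac29$ and to $1$. Without a sampling model, both claims therefore fail for $\delta<\frac14$ and large $N$.

\section{Related Works}

The algorithm, the theorem and the weighting of rounds are due to \citet{tbal}, and we keep their Cauchy--Schwarz step for summing over rounds. Later work studies how to learn the confidence function \citep{pearls}.

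Choosing a threshold for one fixed classifier is well studied. \citet{geifman} use binomial bounds within a binary search. \citet{candes} certify machine labels for a fixed dataset, measuring error over the whole dataset so that the loss is monotone in the threshold. The error among accepted points is not monotone, and \citet{angelopoulos} treats it through stability. \citet{nguyen} give confidence bounds for monotone losses that hold at all thresholds at once. Closest to our first step, \citet{ermilova} apply the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality to the scores of correct and of incorrect predictions. It is thus a known principle that tuning a threshold costs no model complexity. We use it to recover the multi-round theorem with its constants.

Our tools are classical. The signed confidence is a version of the classification margin. Lemma~\ref{lem:line} is a weak form of the DKW inequality \citep{dkw,massart}, and its martingales are standard \citep{shorack}. The potential in Lemma~\ref{lem:bits} is modeled on the random-playout relaxations of \citet{rakhlin}. Its one-step comparison adapts the coordinatewise proofs of contraction inequalities \citep{meir,maurer}. Bounding the complexity of a cascade by the sum over its nodes goes back at least to \citet{desalvo}, whose product lemma the original proof uses.

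\section{Conclusion and Future Work}

In the sampling model of the original analysis, the TBAL guarantees follow from one distribution function and two binomial counts per round. The complexity of the hypothesis class does not enter. We do not know whether \eqref{eq:olderr} or \eqref{eq:err} holds with the stated constants when the validation set is reused but the effect of the queries on the pool is negligible. Section~\ref{sec:ex2} does not rule this out, and Theorem~\ref{thm:reuse} does not prove it.

\newpage
\appendix
\section*{Supplementary Material}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and then its one supporting lemma. Appendix~\ref{app:ext} proves the two extensions. We quote only the following facts.
\begin{itemize}
\item \citet{hoeffding}: if $B$ is binomial with parameters $n$ and $p$, each of the events $B>np+\sqrt{nL}$ and $B<np-\sqrt{nL}$ has probability at most $e^{-2L}$. For the extensions we use the underlying lemma: $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2/8}$ if $Y$ lies in an interval of length $1$.
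\item \citet{doob}: a nonnegative submartingale with countably many times and final value $Y$ ever exceeds $c>0$ with probability at most $\E Y/c$.
\end{itemize}

\section{Proofs}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e_i$ be the population error rate of $\hat h_i$ on $S_i$, or $0$ if $p_i=0$. Write $s,\ell$ for the two bits of $(\hat h_i,\hat t_i)$. In Steps 1 and 2 we condition on the history of round $i$.

\textbf{Step 1: the validation data.} Put $z(x)=(1-2\ell(x))(1+g(\hat h_i,x))$. This function is fixed by the history, so its values on $X_v^{(i)}$ are i.i.d. If $\hat t_i<\infty$, then
\[
s\,(\ell-a_i)=(1-a_i)\,\ind\{z\le-1-\hat t_i\}+a_i\,\ind\{z<1+\hat t_i\}-a_i,
\]
because both sides equal $1-a_i$ at an accepted mistake, $0$ at a rejected point, and $-a_i$ at an accepted correct point.

The left side has $Q_i$-mean $p_i(e_i-a_i)$ and validation mean $0$. The right side is a constant plus a convex combination of two half-line indicators. By Lemma~\ref{lem:line} below, except with probability $2e^{-2L_i}$, no such indicator has a $Q_i$-mean exceeding its validation mean by more than $2(L_i/n_v^{(i)})^{1/2}$. Hence
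\begin{equation}\label{eq:one}
p_i(e_i-a_i)\le2\sqrt{L_i/n_v^{(i)}}\qquad\text{whenever }\hat t_i<\infty.
\end{equation}

\textbf{Step 2: the pool.} Condition also on $X_v^{(i)}$, which fixes $\hat t_i$. Now $n_a^{(i)}$ is binomial with parameters $n^{(i)}$ and $p_i$. Given $n_a^{(i)}$, the count $m_i$ is binomial with parameters $n_a^{(i)}$ and $e_i$. So, except with probability $2e^{-2L_i}$,
\begin{equation}\label{eq:two}
m_i\le n_a^{(i)}e_i+\sqrt{n_a^{(i)}L_i},\qquad n_a^{(i)}\ge n^{(i)}p_i-\Delta_i,\quad\text{where }\Delta_i=\sqrt{NL_i}.
\end{equation}

\textbf{Step 3: error.} The failure probabilities over all rounds total at most $\sum_{i\ge1}4(\delta/8i)^2<\delta$. Suppose no failure occurs. Sum the first inequality of \eqref{eq:two} over $i\le k$, bound $e_i$ by \eqref{eq:one}, and divide by $N_a$. Since $p_i\ge p_0$, $L_i\le L_k$ and $\sum_{i\le k}(n_a^{(i)})^{1/2}\le\sqrt{kN_a}$, this gives \eqref{eq:err}.

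\textbf{Step 4: coverage.} Let $r_i=n^{(i)}-n_a^{(i)}$ count the pool points left after round $i$, with $r_0=N$. Then $n^{(i)}\le r_{i-1}$, so by \eqref{eq:two},
\[
r_i\le(1-p_i)\,r_{i-1}+\Delta_i,\qquad\text{while}\qquad \PP(\cX^{(i+1)})=(1-p_i)\,\PP(\cX^{(i)}).
\]
By induction, $r_k\le N\,\PP(\cX^{(k+1)})+\sum_{i\le k}\Delta_i$. Now $N_a=N-r_k-N_q$ and $1-\PP(\cX^{(k+1)})=\sum_{i\le k}\PP(S_i)$. Therefore
\[
N_a\ge N\sum_{i\le k}\PP(S_i)-\sum_{i\le k}\Delta_i-N_q,
\]
which gives \eqref{eq:cov}.
\end{proof}

\begin{lemma}[Half-Lines]\label{lem:line}
Let $\widehat Q$ be the empirical distribution of $n$ i.i.d.\ real variables with law $Q$, and let $\gamma>0$. Except with probability $2e^{-n\gamma^2/2}$, we have $Q(J)-\widehat Q(J)\le\gamma$ for all $J$ of the form $(-\infty,c]$ or $(-\infty,c)$.
\end{lemma}

\begin{proof}
Open half-lines are increasing unions of closed ones. By the quantile transform, it thus suffices to bound $D(u)=u-\frac1n\sum_j\ind\{u_j\le u\}$ on $[0,1]$, for independent uniform $u_j$. By right-continuity, rational $u$ suffice. For $0\le u\le\frac12$ consider
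\[
\frac{D(u)}{1-u}=\frac1n\sum_j\frac{\ind\{u_j>u\}}{1-u}-1,\qquad
\frac{D(1-u)}{1-u}=1-\frac1n\sum_j\frac{\ind\{u_j\le1-u\}}{1-u}.
\]
Each is a martingale in $u$, because an indicator equal to $1$ at time $u$ is still $1$ at time $u'>u$ with probability $(1-u')/(1-u)$. At $u=\frac12$, each is an average of $n$ independent uniform signs. If $D$ exceeds $\gamma$ somewhere, so does one of the two. For either martingale $M$, Doob's inequality applied to $e^{n\gamma M}$ bounds that probability by $e^{-n\gamma^2}(\cosh\gamma)^n\le e^{-n\gamma^2/2}$.
\end{proof}

\subsection{Proofs for the Data-Dependent Settings}\label{app:ext}

Both extensions follow from Lemma~\ref{lem:bits}, stated and proved at the end. As usual for Rademacher bounds, suprema are assumed measurable.

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
In round $i$, apply Lemma~\ref{lem:bits} to each sample, conditionally as in Model~\ref{mod:B}. Use the bits $(s_{h,t},\ell_h)$, the three outcomes ``rejected'', ``accepted and correct'' and ``accepted and wrong'', and $\gamma=\sqrt{L_i/n}$. The deviation is $\varepsilon_i(n)=2\Rad_n+\sqrt{L_i/n}$, and the total failure probability is at most $\sum_i16(\delta/8i)^2<\delta$.

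For every $c\in[0,1]$, the function $s(\ell-c)$ depends only on the outcome and takes values in $[-c,1-c]$. Suppose $n_a^{(i)}\ge1$. Its validation mean vanishes at $c=a_i$, and its pool mean vanishes at $c=c_i:=m_i/n_a^{(i)}$. Hence
\[
p_i(c_i-a_i)=Q_i[s(\ell-a_i)]-Q_i[s(\ell-c_i)]\le\varepsilon_i(n_v^{(i)})+\varepsilon_i(n^{(i)}).
\]
An average of $n$ terms is the mean of its leave-one-out averages, so $\Rad_n\le\Rad_{n-1}$ by convexity of the supremum. We may thus replace $n^{(i)}$ by $n_a^{(i)}$ on the right. Summing $\err_k=\sum_iw_ic_i$ as in Step 3 gives the error bound.

Applied to the function $s$, the lemma gives $n_a^{(i)}\ge n^{(i)}p_i-\Delta_i$ with $\Delta_i=2N\Rad_{n^{(i)}}+\sqrt{NL_i}$. This also holds trivially if $\hat t_i=\infty$. Step 4 now gives the coverage bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
A list of $k$ pairs $(h,t)$ assigns $2k$ bits to a point. Let the outcome record which pair first accepts the point, if any, and whether that pair errs. There are $2k+1$ outcomes. For every $k$, apply Lemma~\ref{lem:bits} to the two initial samples with $\gamma=\sqrt{kL_k/n}$. The deviation is $\eta_k(n)$, and the total failure probability is at most $\sum_k2^{2k+2}(\delta/8)^{2k}\le4\delta/15$.

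Rounds with an infinite threshold accept nothing and can be left out of the list, since $\eta_k$ increases with $k$. The function $\psi=\sum_{i\le k}\ind_{S_i}(\ell_{\hat h_i}-a_i)$ depends only on the outcome, takes values in $[-1,1]$, and has mean zero on the initial validation set. Its sum over the initial pool is therefore at most $2N(\eta_k(N)+\eta_k(N_v))$. Deleting the queried points raises this sum by at most $N_q$ and leaves $\sum_i(m_i-a_in_a^{(i)})$. This proves the error bound.

Likewise, at least $N(\sum_i\PP(S_i)-\eta_k(N))$ pool points lie in $\bigcup_iS_i$, and all but at most $N_q$ of them are auto-labeled.
\end{proof}

\begin{lemma}[Outcomes Determined by Bits]\label{lem:bits}
Let $b_\theta:\cX\to\{0,1\}^d$ for $\theta\in\Theta$, and let $o$ map $\{0,1\}^d$ to a set of $K$ outcomes. Let $\widehat Q$ be the empirical distribution of $n$ i.i.d.\ points with law $Q$, and put $\rho=\sum_{r\le d}\Rad_n(\{b_{\theta,r}\}_\theta)$ under $Q$. Let $\gamma>0$. Except with probability $2^Ke^{-2n\gamma^2}$,
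\[
\big|(\widehat Q-Q)[\psi\circ o\circ b_\theta]\big|\le2\rho+\gamma
\]
for all $\theta$ and all functions $\psi$ of the outcome with values in an interval of length $1$.
\end{lemma}

\begin{proof}
Up to an additive constant, each of $\psi$ and $-\psi$ is a convex combination of indicators of sets of outcomes. So fix one of these $2^K$ sets, and let $f_\theta(x)$ indicate that $o(b_\theta(x))$ lies in it. It suffices to show that $\sup_\theta(\widehat Q-Q)[f_\theta]\le2\rho+\gamma$ except with probability $e^{-2n\gamma^2}$.

Let $x$ have law $Q$ and let $\sigma$ be independent and uniform on $\{\pm1\}^d$. We claim that for every bounded family $(u_\theta)$,
\begin{equation}\label{eq:swap}
\E\sup_\theta\big\{u_\theta+f_\theta(x)-Q[f_\theta]\big\}
\le\E\sup_{\theta,\theta'}\Big\{\frac{u_\theta+u_{\theta'}}2+f_\theta(x)-f_{\theta'}(x)\Big\}
\le\E\sup_\theta\big\{u_\theta+2\langle\sigma,b_\theta(x)\rangle\big\}.
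\end{equation}
For the first inequality, split the expression as $\frac12(u_\theta+2f_\theta(x))+\frac12Q[u_\theta-2f_\theta]$, take the two suprema separately, and move the second inside $Q$.

For the second, fix $x,\theta,\theta'$. If $f_\theta(x)\le f_{\theta'}(x)$, the middle expression is at most $\sup u$, which is at most the $\sigma$-mean of the last supremum. Otherwise $b_\theta(x)$ and $b_{\theta'}(x)$ differ in some coordinate $r$. In the last supremum choose whichever of $\theta,\theta'$ has that bit equal to $1$ when $\sigma_r=1$, and the other one when $\sigma_r=-1$. This choice has $\sigma$-mean $\frac12(u_\theta+u_{\theta'})+1$, which proves \eqref{eq:swap}.

Let $x_1,\dots,x_n$ be the sample, take independent copies $\sigma^1,\dots,\sigma^n$ of $\sigma$, and define
\[
U_j=\E\Big[\sup_\theta\Big\{\sum_{l\le j}\big(f_\theta(x_l)-Q[f_\theta]\big)+2\sum_{l>j}\langle\sigma^l,b_\theta(x_l)\rangle\Big\}\ \Big|\ x_1,\dots,x_j\Big].
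\]
Then $U_0\le2n\rho$ and $U_n=n\sup_\theta(\widehat Q-Q)[f_\theta]$. Apply \eqref{eq:swap} with $u_\theta$ equal to the sum of all terms with $l\ne j$. This shows that $\E[U_j\mid x_1,\dots,x_{j-1}]\le U_{j-1}$. Changing $x_j$ changes $U_j$ by at most $1$, so $n$ applications of Hoeffding's lemma give $\E e^{\lambda(U_n-U_0)}\le e^{n\lambda^2/8}$ for $\lambda>0$. Markov's inequality with $\lambda=4\gamma$ yields $\Pr(U_n>U_0+n\gamma)\le e^{-2n\gamma^2}$.
\end{proof}

\end{document}
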